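# Existence of cheapest hedges under multiple nonconvex risk constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the cheapest portfolio whose shortfalls with respect to stochastic benchmarks satisfy finitely many conditional risk constraints. There are finitely many dates, the filtration is arbitrary, and the market is either complete or arbitrage-free with finitely many assets. The losses are nonincreasing, lower semicontinuous and bounded from below, but need not be convex, so Value at Risk, expected shortfall and spectral constraints can be combined. We first extend the dynamic programming principle of Jiao, Klopfenstein and Tankov to this setting. Under a growth condition on the terminal losses, we then prove that the infima in the recursion are attained, wherever finite, without randomization, and that the value function is a lower semicontinuous function of the state. With finitely many assets, the condition holds for every convex loss that depends on terminal wealth. Examples show that existence can fail without the growth condition, with countably many constraints, or with continuous trading in an incomplete market.

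**Keywords** Multiple risk constraints · Dynamic programming · Quantile hedging · Incomplete markets · Fatou's lemma in several dimensions

**Mathematics Subject Classification** 91G10 · 93E20 · 28B20

**JEL Classification** G11

## 1 Introduction

Insurers, pension funds and operators of long-lived industrial plants hold assets against liabilities that fall due over many years. Covering these liabilities with certainty is usually too expensive. The institution therefore accepts some shortfall and keeps its risk within prescribed limits.

Regulatory limits are rarely bounds on a single convex expected loss. Solvency II bounds the probability of a shortfall over the coming year, and banking rules use Value at Risk or expected shortfall. Several limits with different horizons often apply together. One would like to know the least capital that meets all of them, and whether some portfolio achieves it.

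Hedging one liability under a probabilistic constraint goes back to Föllmer and Leukert [11, 12]. Bouchard et al. [4] made the problem accessible to dynamic programming by treating the risk budget as a state variable. Jiao et al. [14] considered a sequence of benchmarks in discrete time. Their main result, [14, Theorem 3.4], is a backward recursion for the least capital under each of three types of convex constraint. It relates essential infima and does not provide an optimal portfolio. For nonconvex losses in complete markets, Bouchard et al. [3] treat one quantile constraint over several dates, and Bénézet et al. [2] treat several quantile constraints at one date. Chow et al. [6] prove a dynamic programming principle under expectation constraints for continuous processes.

Existence without convexity is known for a single expected criterion; see Evstigneev [9] and Pennanen et al. [17]. For several criteria, nonrandomized policies have been studied in Markov decision processes with countable state space [5] or atomless transitions [10]. We know of no existence theorem for several nonconvex conditional constraints on a general filtration. The difficulty is that convex combinations of feasible portfolios need not be feasible, while a minimizing sequence may oscillate towards a randomized strategy.

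In this paper we minimize the initial value of a portfolio $(M_k)_{k=0}^n$ subject to finitely many constraints

$$\mathbb E\big[L_j(\theta_j,M_1,\dots,M_{t_j})\,\big|\,\mathcal F_{s_j}\big]\le\alpha_j .\tag{1.1}$$

The losses $L_j\ge0$ are lower semicontinuous and nonincreasing in wealth. The parameter $\theta_j$ is chosen in a compact set at date $s_j$, which allows for expected shortfall and spectral risk measures. In both market models of [14], with no unconditional integrability imposed on portfolios, we obtain the following results.

1. The recursion of [14] holds for any finite combination of constraints (1.1), with no convexity, benchmark integrability or feasibility assumption.
2. Under a growth condition on the terminal losses, the infima in the recursion are attained wherever they are finite. A cheapest nonrandomized portfolio then exists whenever the constraints can be met, and the value function has a lower semicontinuous pointwise version.

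Both are stated in Theorem 3.3, and the second is the main contribution. We give two applications under the growth condition. First, the high-dimensional recursion for European-style constraints reduces to a family of recursions in wealth alone, provided that the losses are convex or $\mathcal F_1$ is atomless. Second, we prove existence for the constrained utility maximization problem raised in [14, Remark 2.3], for utilities that are bounded above or that satisfy a moment condition with nonnegative wealth.

The proof shows by backward induction that the set of feasible capitals and risk budgets is closed. It uses the measurable subsequences of Kabanov and Stricker [15] and a conditional form of Fatou's lemma in several dimensions. That lemma is due to Schmeidler [20], and conditional versions are given by Babaei et al. [1]. We prove the variant that we need. Closed sets of payoff vectors are propagated backwards in a similar spirit in dynamic games [13].

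Section 2 describes the markets and the constraints. Section 3 contains the main theorem and its applications. Section 4 shows by examples what the hypotheses exclude, and that the recursion can fail if portfolios must be integrable under every martingale measure. Appendix A contains the technical lemmas.

## 2 Problem formulation and risk constraints

Let $(\Omega,\mathcal F,\mathbb P)$ carry a filtration $(\mathcal F_k)_{k=0}^n$ with $\mathcal F_0=\{\emptyset,\Omega\}$ and $\mathcal F_n=\mathcal F$. We write $\mathbb E_k$ for $\mathbb E[\,\cdot\,|\mathcal F_k]$. It is defined for nonnegative variables and for those with $\mathbb E_k|Y|<\infty$ a.s. Vector inequalities are coordinatewise, and $|y|$ is the sum of the absolute values of the coordinates. All amounts are discounted, and the benchmark $(S_k)$ is any real adapted process.

Let $m$ and $M$ be real random variables, measurable for $\mathcal F_k$ and $\mathcal F_{k+1}$ respectively. We work under one of two market assumptions.

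**(C)** A pricing measure $\mathbb Q\sim\mathbb P$ with density process $Z$ is given. The pair $(m,M)$ is *admissible* if $\mathbb E^{\mathbb Q}_k|M|<\infty$ and $\mathbb E^{\mathbb Q}_k[M]\le m$.

**(NC)** An adapted $\mathbb R^d$-valued price process $X$ with an equivalent martingale measure is given. The pair $(m,M)$ is *admissible* if $M\le m+\xi\cdot\Delta X_{k+1}$ for some $\mathcal F_k$-measurable $\xi$.

A portfolio $(M_t)_{t=k}^n$ is admissible if every pair $(M_t,M_{t+1})$ is. These are the markets of [14]. There, admissible portfolios are identified with supermartingales under all pricing measures, whereas we require no unconditional integrability; see Remark 3.4 and Example 4.5.

**Risk constraints** Let $J$ be a finite set. Each $j\in J$ comes with:

- a test date and a maturity, $0\le s_j<t_j\le n$;
- a nonempty compact metric space $\Theta_j$;
- a loss $L_j:\Omega\times\Theta_j\times\mathbb R^{t_j}\to[0,\infty]$;
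- a finite $\mathcal F_{s_j}$-measurable bound $\alpha_j\ge0$.

A portfolio satisfies constraint $j$ if (1.1) holds a.s. for some $\mathcal F_{s_j}$-measurable $\Theta_j$-valued $\theta_j$. The *price* is the infimum of $M_0$ over admissible portfolios satisfying all the constraints. Losses bounded from below reduce to this form by adding a constant. We omit $\theta_j$ when $\Theta_j$ is a point.

**Assumption 2.1** Each $L_j$ is measurable for the product of $\mathcal F_{t_j}$ and the Borel $\sigma$-field. It is lower semicontinuous in $(\theta,x)$ and nonincreasing in each coordinate of $x$.

This covers any finite combination of the following constraints.

*The constraints of [14].* The European-style constraint has $s_j=0$, $t_j=j$ and $L_j=\ell(x_j-S_j)$. The next-period constraint has the same losses and $s_j=j-1$. The general shortfall constraint has one loss $L(x_1-S_1,\dots,x_n-S_n)$, tested at date $0$.

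*Value at Risk and floors.* The loss $1_{\{x_t<S_t\}}$ bounds a conditional shortfall probability. The loss $\infty\cdot1_{\{x_n<B\}}$, with test date $0$ and bound $0$, imposes the floor $M_n\ge B$.

*Spectral constraints.* Let $\mu$ be a probability on $(0,1]$, and consider the $\mu$-average over tail levels $\beta$ of the conditional expected shortfall of $(S_t-M_t)^+$. Let $\Theta$ be the set of nonincreasing functions $(0,1]\to[0,\infty]$, with convergence in $\mu$-measure. It is compact by Helly's theorem. Put

$$L(\theta,x)=\int\Big(\theta(\beta)+\beta^{-1}\big(S_t-x_t-\theta(\beta)\big)^+\Big)\mu(d\beta).$$

This loss is lower semicontinuous by Fatou's lemma, and $L\ge(S_t-x_t)^+$. By the Rockafellar–Uryasev formula [19], the minimum over $\theta$ of its conditional expectation is the stated average, attained at the conditional quantile function (compare [18]).

For existence we need a growth condition. For $x\in\mathbb R^n$, set

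$$\Lambda(x)=\inf_\theta\sum_{j:\,t_j=n}L_j(\theta_j,x).$$

**Assumption 2.2** Under (NC): almost surely, $\Lambda(x,z)\to\infty$ as $z\to-\infty$, for every $x\in\mathbb R^{n-1}$.

Under (C): the $\alpha_j$ are integrable, and for every $\varepsilon>0$ there is an integrable $C_\varepsilon\ge0$ such that, almost surely,

$$Z_n\,x_n^-\le\varepsilon\Lambda(x)+C_\varepsilon\qquad\text{for all }x\in\mathbb R^n .$$

Under (NC), one floor or one spectral constraint with maturity $n$ is enough. So is one finite convex nonincreasing loss that depends on $x_n$. Indeed, if such a loss stays bounded along one half-line on which $x_n\to-\infty$, then by convexity it does not depend on $x_n$ at all. Thus, under (NC), Assumption 2.2 covers every nonconstant loss of [14], after discarding final dates on which nothing depends.

Under (C), with integrable bounds, a $\mathbb Q$-integrable floor is enough. So is a loss $\ell(x_n-S_n)$ when $S_n$ is $\mathbb Q$-integrable and $\mathbb E[\sup_z(Z_nz^--\varepsilon\ell(z))^+]<\infty$ for all $\varepsilon>0$. For exponential $\ell$, this holds if $\mathbb Q$ has finite entropy. For $\ell(z)=(z^-)^p$ with $p>1$, it holds if $Z_n\in L^{p/(p-1)}$.

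## 3 Solution by dynamic programming

Throughout this section, (C) or (NC) holds, together with Assumption 2.1.

### 3.1 The value functions

Let $J_k=\{j:s_j\le k<t_j\}$ be the set of constraints running at date $k$. A *state* at date $k$ is an $\mathcal F_k$-measurable element $\sigma=(x,\theta,N)$ of

$$\mathcal K_k=\mathbb R^k\times\prod_{j\in J_k}\Theta_j\times\mathbb R_+^{J_k}.$$

It records the wealth history, the parameters already chosen and the remaining risk budgets.

Let $m$ be real and $\mathcal F_k$-measurable, and let $A\in\mathcal F_k$. We say that $m$ *finances $\sigma$ on $A$* if there are an admissible portfolio $(M_t)_{t=k}^n$ with $M_k=m$, and $\mathcal F_{s_j}$-measurable parameters $\theta_j$ for $s_j>k$, such that a.s. on $A$,

$$\begin{aligned}\mathbb E_k[L_j(\theta_j,x,M_{k+1},\dots,M_{t_j})]&\le N_j&&\text{for }j\in J_k,\\ \mathbb E_{s_j}[L_j(\theta_j,x,M_{k+1},\dots,M_{t_j})]&\le\alpha_j&&\text{for }s_j>k.\end{aligned}$$

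The value function is

$$V_k(\sigma)=\operatorname{ess\,inf}\{m1_A+\infty1_{A^c}: m\text{ finances }\sigma\text{ on }A\}.$$

It equals $+\infty$ where the constraints cannot be met, and $V_n=-\infty$. The price is $\inf_\theta V_0(\theta,\alpha)$, where $\alpha=(\alpha_j)_{j\in J_0}$.

For $k<n$, a *step from $(m,\sigma)$ on $A$* is an $\mathcal F_{k+1}$-measurable triple $(M,Y,\tilde\theta)$ with the following properties. The pair $(m,M)$ is admissible, $Y$ takes values in $\mathbb R_+^{J_k}$, $\tilde\theta$ lists parameters for the constraints with $s_j=k+1$, and a.s. on $A$,

$$\mathbb E_k[Y]\le N,\qquad Y_j\ge L_j(\theta_j,x,M)\quad\text{whenever }t_j=k+1.\tag{3.1}$$

The step leads to a state $\sigma'$ at date $k+1$, with history $(x,M)$. A constraint in $J_k\cap J_{k+1}$ keeps its parameter and receives the budget $Y_j$. A constraint with $s_j=k+1$ receives the parameter $\tilde\theta_j$ and the budget $\alpha_j$.

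**Lemma 3.1**

(a) *If $m$ finances $(x,\theta,N)$ on $A$ and $(\bar m,\bar x,\bar N)\ge(m,x,N)$ on $A$, then $\bar m$ finances $(\bar x,\theta,\bar N)$ on $A$.*

(b) *Let $(A_l)$ be a countable $\mathcal F_k$-measurable partition of $A$, and let $m^l$ finance $\sigma^l$ on $A_l$. If $(m,\sigma)=(m^l,\sigma^l)$ on each $A_l$, then $m$ finances $\sigma$ on $A$.*

(c) *Every $m$ finances $\sigma$ on $\{m>V_k(\sigma)\}$. Moreover, $V_k(\sigma)=V_k(\bar\sigma)$ on $\{\sigma=\bar\sigma\}$.*

(d) *For $k<n$, $m$ finances $\sigma$ on $A$ if and only if there is a step from $(m,\sigma)$ on $A$ such that $M$ finances $\sigma'$ on $A$.*

*Proof* (a) On $A$, keep the same portfolio from date $k+1$ onwards. Outside $A$, hold $\bar m$ in cash.

(b) The indicators of the $A_l$ commute with $\mathbb E_t$ for $t\ge k$, so portfolios and parameters can be pasted.

(c) The essential infimum is the infimum of a countable subfamily $(m^l,A_l)$. Partition $\{m>V_k(\sigma)\}$ according to the first $l$ with $\omega\in A_l$ and $m^l<m$, and apply (a) and (b). The second assertion follows from the definition.

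(d) Given a financing portfolio, take $M=M_{k+1}$ and

$$Y_j=1_A\,\mathbb E_{k+1}[L_j(\theta_j,x,M_{k+1},\dots,M_{t_j})].$$

This is finite because $\mathbb E_k[Y]\le N$. Conversely, concatenate the step with a portfolio financing $\sigma'$, and use the tower property. $\square$

The next result is the core of the paper. By a *$\mathcal G$-subsequence* we mean a subsequence indexed by strictly increasing $\mathcal G$-measurable random integers. We do not relabel subsequences.

**Proposition 3.2** *Let Assumption 2.2 hold, let $k<n$ and $A\in\mathcal F_k$. Suppose that $m^i$ finances $\sigma^i=(x^i,\theta^i,N^i)$ on $A$ for every $i\ge1$.*

(a) *If the sequences $(m^i)$, $(x^i)$ and $(N^i)$ are a.s. bounded above on $A$, then $(m^i)$ is a.s. bounded below on $A$.*

(b) *If $m^i\to m\in\mathbb R$ and $\sigma^i\to\sigma\in\mathcal K_k$ a.s. on $A$, then $m$ finances $\sigma$ on $A$.*

*Proof* We argue by backward induction on $k$. The boundedness hypothesis of (a) also holds in case (b).

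By Lemma 3.1(d), there are steps $(M^i,Y^i,\tilde\theta^i)$ on $A$, with $Y^i=0$ outside $A$, such that $M^i$ finances the resulting state $\sigma'^{\,i}$ on $A$. By pasting, all these relations persist along $\mathcal F_k$-subsequences. The financing relation at date $k+1$ and the second inequality in (3.1) also persist along $\mathcal F_{k+1}$-subsequences.

*Step 1: The market (NC).* Write $\Delta X=\Delta X_{k+1}$. By monotonicity, we may increase $M^i$ so that $M^i=m^i+\xi^i\cdot\Delta X$. Let

$$\Gamma=\mathbb E_k\big[\Delta X\,\Delta X^{\top}/(1+|\Delta X|^2)\big].$$

For $\mathcal F_k$-measurable $\eta$, we have $\eta^\top\Gamma\eta=\mathbb E_k[(\eta\cdot\Delta X)^2/(1+|\Delta X|^2)]$. Projecting $\xi^i$ onto the range of $\Gamma$ therefore leaves $M^i$ unchanged, and we do so. Moreover, if $\eta$ is a nonzero element of this range on a nonnull set $A'\in\mathcal F_k$, then $\eta\cdot\Delta X$ does not vanish a.s. on $A'$. Its conditional mean under a martingale measure is zero, so

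$$\mathbb P\big(A'\cap\{\eta\cdot\Delta X<0\}\big)>0.\tag{3.2}$$

We claim that along no $\mathcal F_k$-subsequence can $M^i$ tend to $-\infty$ on a nonnull set $B\subset A$, $B\in\mathcal F_{k+1}$. Suppose that it does. The conditional Fatou lemma gives

$$\mathbb E_k\big[\liminf_i|Y^i|\big]\le\sup_i|N^i|<\infty\quad\text{on }A .$$

Hence $(Y^i)$ is a.s. bounded along a further $\mathcal F_{k+1}$-subsequence. If $k+1<n$, this contradicts (a) at date $k+1$, applied on $B$. If $k+1=n$, it contradicts Assumption 2.2, since

$$|Y^i|\ge\Lambda\big(\sup_l x^l,\,M^i\big)\to\infty\quad\text{on }B.$$

The claim follows.

Suppose next that $A'=A\cap\{\sup_i|\xi^i|=\infty\}$ is nonnull. By Lemma A.1, along some $\mathcal F_k$-subsequence, $|\xi^i|\to\infty$ and $\xi^i/|\xi^i|\to\eta$ on $A'$. Since $(m^i)$ is bounded above, $M^i\to-\infty$ on the set in (3.2), contrary to the claim. Thus $(\xi^i)$ is a.s. bounded on $A$.

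If $(m^i)$ were unbounded below on a nonnull part of $A$, then $m^i$, and hence $M^i$, would tend to $-\infty$ there along an $\mathcal F_k$-subsequence. The claim excludes this, which proves (a).

In case (b), pass to an $\mathcal F_k$-subsequence along which $\xi^i\to\xi$ on $A$. Then $M^i\to M:=m+\xi\cdot\Delta X$ on $A$. Lemma A.3, with $W^i=0$, gives an $\mathcal F_{k+1}$-subsequence along which $Y^i\to Y$, with $\mathbb E_k[Y]\le N$ on $A$.

*Step 2: The market (C).* Let $M_n^i$ be the terminal value of a portfolio financing $\sigma'^{\,i}$ from $M^i$. Admissibility gives $(M^i)^-\le\mathbb E^{\mathbb Q}_{k+1}[(M_n^i)^-]$. On $A$, the $\mathcal F_{k+1}$-conditional expectation of a loss with maturity $n$ is at most $Y^i_j$ if $s_j\le k$, and at most $\mathbb E_{k+1}[\alpha_j]$ otherwise. Assumption 2.2 therefore yields

$$W^i:=1_AZ_{k+1}M^i\ge-\varepsilon|Y^i|-C'_\varepsilon,\qquad C'_\varepsilon=\mathbb E_{k+1}\Big[C_\varepsilon+\varepsilon\sum_j\alpha_j\Big].$$

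We also have $\mathbb E_k[W^i]\le1_AZ_km^i$. Hence $Z_km^i\ge-|N^i|-\mathbb E_k[C'_1]$ on $A$, which proves (a).

In case (b), Lemma A.3 gives an $\mathcal F_{k+1}$-subsequence along which $(Y^i,W^i)\to(Y,W)$. The limit satisfies $\mathbb E_k|W|<\infty$, and on $A$ we have $\mathbb E_k[Y]\le N$ and $\mathbb E_k[W]\le Z_km$. Put $M=W/Z_{k+1}$ on $A$.

*Step 3: End of the proof of (b).* In both markets, set $M=m$ outside $A$. Then $(m,M)$ is admissible, $\mathbb E_k[Y]\le N$ on $A$, and $(M^i,Y^i)\to(M,Y)$ on $A$ along an $\mathcal F_{k+1}$-subsequence. By Lemma A.1 we may also assume that $\tilde\theta^i\to\tilde\theta$.

Lower semicontinuity of the losses shows that $(M,Y,\tilde\theta)$ is a step from $(m,\sigma)$ on $A$. The state $\sigma'$ to which it leads is the limit of $\sigma'^{\,i}$ on $A$. Hence $M$ finances $\sigma'$ on $A$, by (b) at date $k+1$, or trivially if $k+1=n$. Lemma 3.1(d) concludes. $\square$

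### 3.2 Dynamic programming principle and existence

Call a step on $A$ *viable* if

$$M\ge V_{k+1}(\sigma')\quad\text{a.s. on }A.\tag{3.3}$$

**Theorem 3.3** *Assume (C) or (NC), and Assumption 2.1. Let $k<n$ and let $\sigma$ be a state at date $k$.*

(i) *The value function satisfies*

$$V_k(\sigma)=\operatorname{ess\,inf}\{m1_A+\infty1_{A^c}:\text{ there is a viable step from }(m,\sigma)\text{ on }A\}.$$

*If Assumption 2.2 also holds, then the following assertions are true.*

(ii) *$V_k(\sigma)>-\infty$ a.s. For real $\mathcal F_k$-measurable $m$ and $A\in\mathcal F_k$, the following are equivalent:*

- *$m\ge V_k(\sigma)$ a.s. on $A$;*
- *$m$ finances $\sigma$ on $A$;*
- *there is a viable step from $(m,\sigma)$ on $A$.*

*In particular, the infimum defining $V_k(\sigma)$ and the infimum in (i) are attained on $\{V_k(\sigma)<\infty\}$.*

(iii) *There is an $\mathcal F_k\otimes\mathcal B(\mathcal K_k)$-measurable function $v_k:\Omega\times\mathcal K_k\to(-\infty,\infty]$, lower semicontinuous on $\mathcal K_k$ and nonincreasing in $(x,N)$, such that $V_k(\sigma)=v_k(\sigma)$ a.s. for every state $\sigma$.*

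(iv) *If some admissible portfolio satisfies the constraints, then a cheapest one exists. Its initial value is $\min_\theta v_0(\theta,\alpha)$.*

*Proof* (i) If $m$ finances $\sigma$ on $A$, then Lemma 3.1(d) provides a viable step.

Conversely, let $(M,Y,\tilde\theta)$ be viable and let $\varepsilon>0$. By Lemma 3.1(c), $M+\varepsilon$ finances $\sigma'$ on $A$. By Lemma 3.1(a), this remains true when the history $(x,M)$ is raised to $(x,M+\varepsilon)$. Since $(M+\varepsilon,Y,\tilde\theta)$ is a step from $(m+\varepsilon,\sigma)$ on $A$, the capital $m+\varepsilon$ finances $\sigma$ on $A$. Let $\varepsilon\downarrow0$.

(ii) Every constant $-i$ finances $\sigma$ on $\{V_k(\sigma)=-\infty\}$. This set is therefore null by Proposition 3.2(a).

If $m\ge V_k(\sigma)$ on $A$, then $m+1/i$ finances $\sigma$ on $A$ for all $i$, and so does $m$ by Proposition 3.2(b). The converse holds by definition. The same equivalence at date $k+1$, which is trivial if $k+1=n$, combines with Lemma 3.1(d) to give the equivalence with the third statement.

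(iii) Fix a countable base $\mathcal O$ of nonempty open subsets of $\prod_{j\in J_k}\Theta_j$. For $O\in\mathcal O$ and a rational vector $q=(q_x,q_N)\in\mathbb R^k\times\mathbb R_+^{J_k}$, let

$$c_{q,O}=\operatorname{ess\,inf}\{V_k(q_x,\theta,q_N):\theta\text{ is }\mathcal F_k\text{-measurable with values in }O\}.$$

The pasting argument of Lemma 3.1(c) gives the following property:

$(\ast)$ For each $m$, there is an $O$-valued $\theta$ such that $m$ finances $(q_x,\theta,q_N)$ on $\{m>c_{q,O}\}$.

Taking $m=-i$ and using Proposition 3.2(a), we get $c_{q,O}>-\infty$ a.s. Fix versions for which this holds everywhere, and define

$$v_k(\omega,x,\theta,N)=\sup\{c_{q,O}(\omega):(x,N)<q,\ \theta\in O\},$$

where the inequality is strict in each coordinate. This is a countable supremum, and each pair $(q,O)$ is active on an open subset of $\mathcal K_k$. Measurability, lower semicontinuity and monotonicity follow.

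Let $\sigma=(x,\theta,N)$ be a state. By Lemma 3.1(a) and (c), $V_k(\sigma)\ge c_{q,O}$ on the event $\{(x,N)<q,\ \theta\in O\}$. Hence $V_k(\sigma)\ge v_k(\sigma)$.

For the converse, put $A=\{v_k(\sigma)<\infty\}$ and $m=v_k(\sigma)1_A$. For each $i$, let $(q^i,O^i)$ be the first pair, in a fixed enumeration, such that

$$(x,N)<q^i\le(x,N)+1/i,\qquad\theta\in O^i,\qquad\operatorname{diam}O^i\le1/i.$$

This pair is $\mathcal F_k$-measurable, and $c_{q^i,O^i}<m+1/i$ on $A$. By $(\ast)$ and pasting, $m+1/i$ finances $(q^i_x,\theta^i,q^i_N)$ on $A$ for some $\theta^i\in O^i$. These states converge to $\sigma$. Proposition 3.2(b) then gives $V_k(\sigma)\le m$ on $A$.

(iv) The function $v_0(\cdot,\alpha)$ is deterministic, lower semicontinuous and greater than $-\infty$ on a compact set. It attains its minimum, which is finite by feasibility. Apply (ii) at a minimizer. $\square$

**Remark 3.4** For the three constraint types of [14], conditions (3.1) and (3.3) become conditions (3.2)–(3.9) of that paper. Part (i) is then the recursion of [14, Theorem 3.4] for the portfolios of Sect. 2. By (ii), an optimal portfolio is obtained by taking viable steps forwards from the price.

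Under (C) and Assumption 2.2, a portfolio that satisfies the constraints has $\mathbb E^{\mathbb Q}[M_t^-]\le\mathbb E^{\mathbb Q}[M_n^-]<\infty$ for all $t$. By induction on $t$, it is an integrable $\mathbb Q$-supermartingale. Our price then coincides with that of [14].

### 3.3 A recursion in wealth alone for European-style constraints

For European-style constraints, the state contains one budget for each remaining constraint. We now remove these variables. Suppose that Assumption 2.2 holds and that, for all $j$, $s_j=0$, $\Theta_j$ is a point and $L_j$ depends on $x$ only through $x_{t_j}$. The history is then irrelevant, and we write $v_k(N)$, with $v_n=-\infty$.

For $\lambda\in(0,\infty)^J$, define $w^\lambda_n=0$ and

$$w_k^\lambda(z)=\inf\Big\{\sum_{j\in J_k}\lambda_jy_j:y\ge0,\ v_k(y)\le z\Big\},\qquad g_k^\lambda(z)=\sum_{j:\,t_j=k}\lambda_jL_j(z)+w_k^\lambda(z).$$

By monotonicity the infimum may be restricted to rational $y$, so these functions are jointly measurable.

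**Theorem 3.5** *Under the assumptions of this subsection, for $k<n$ and real $\mathcal F_k$-measurable $m$,*

$$w_k^\lambda(m)=\operatorname{ess\,inf}\big\{\mathbb E_k[g^\lambda_{k+1}(M)]:(m,M)\text{ admissible}\big\}.\tag{3.4}$$

*Suppose in addition that $\mathcal F_1$ is atomless or that all the losses are convex. Then the constraints can be met from the capital $m\in\mathbb R$ if and only if:*

- *under (C), $w_0^\lambda(m)\le\lambda\cdot\alpha$ for all $\lambda\in(0,\infty)^J$;*
- *under (NC), there is $\xi\in\mathbb R^d$ such that $\mathbb E[g_1^\lambda(m+\xi\cdot\Delta X_1)]\le\lambda\cdot\alpha$ for all $\lambda\in(0,\infty)^J$.*

*Proof* Let $G_{k+1}(z)$ be the set of $y\in\mathbb R_+^{J_k}$ such that $y_j\ge L_j(z)$ whenever $t_j=k+1$, and $v_{k+1}((y_j)_{j\in J_{k+1}})\le z$. This set is closed and stable under increasing $y$, and

$$g^\lambda_{k+1}(z)=\inf\{\lambda\cdot y:y\in G_{k+1}(z)\}.$$

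Where this infimum is finite, the first rational $\varepsilon$-minimizer is a measurable selection. By Theorem 3.3, $v_k(N)\le m$ on $A$ if and only if there are an admissible pair $(m,M)$ and an $\mathcal F_{k+1}$-measurable $Y$ with $Y\in G_{k+1}(M)$ and $\mathbb E_k[Y]\le N$ on $A$.

Apply this with a rational constant $N=y$ and $A=\{v_k(y)\le m\}$. The right side of (3.4) is then at most $\lambda\cdot y$ on $A$, and hence at most $w^\lambda_k(m)$.

Conversely, let $(m,M)$ be admissible and work on $\{\mathbb E_k[g^\lambda_{k+1}(M)]<\infty\}$. Select an $\varepsilon$-minimizer $Y\in G_{k+1}(M)$. Then $N=\mathbb E_k[Y]$ is finite and $v_k(N)\le m$. So $w_k^\lambda(m)\le\mathbb E_k[g^\lambda_{k+1}(M)]+\varepsilon$, which proves (3.4).

Now fix $m\in\mathbb R$. Let $R$ be the set of $y\in\mathbb R_+^J$ such that $\mathbb E[Y]\le y$ for some $\mathcal F_1$-measurable pair $(M,Y)$ with $(m,M)$ admissible and $Y\in G_1(M)$. Under (NC), we also fix $\xi$ and require $M=m+\xi\cdot\Delta X_1$. The capital $m$ suffices exactly when $\alpha\in R$, for some $\xi$ in the case (NC). By the selection argument above, $\inf_R\lambda\cdot y$ is the left side of the inequality in the statement.

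The set $R$ is closed. Under (C) it equals $\{v_0\le m\}$, and under (NC) closedness follows from Lemma A.3.

The set $R$ is also convex. For convex losses, take convex combinations of portfolios. If $\mathcal F_1$ is atomless, take two pairs $(M,Y)$ and $(\bar M,\bar Y)$, and let $p\in[0,1]$. Lyapunov's theorem gives $D\in\mathcal F_1$ on which the integral of $Y-\bar Y$, and under (C) also that of $Z_1(M-\bar M)$, is $p$ times the integral over $\Omega$. Use the first pair on $D$ and the second outside $D$.

If $R$ is nonempty and $\alpha\notin R$, separation gives $\lambda\ge0$ with $\inf_R\lambda\cdot y>\lambda\cdot\alpha$. Since $R\subset\mathbb R_+^J$, the inequality survives a small increase of every coordinate of $\lambda$. If $R$ is empty, the infimum is $+\infty$. The converse implication is immediate. $\square$

No strict feasibility condition is needed. For one quantile constraint in a complete Markovian market, a related dual recursion appears in [3].

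### 3.4 Utility maximization under risk constraints

**Corollary 3.6** *Let Assumption 2.2 hold, and suppose that the constraints can be met from the capital $m$. Let $U:\mathbb R\to[-\infty,\infty)$ be nondecreasing and upper semicontinuous. Assume one of the following.*

(a) *$U$ is bounded above.*

(b) *The constraints include the floor $M_n\ge0$, and $K_\varepsilon:=\sup_{z\ge0}(U(z)-\varepsilon Z_nz)^+$ is integrable for every $\varepsilon>0$. Under (NC), $Z$ is here the density process of some equivalent martingale measure.*

*Then $\mathbb E[U(M_n)]$ attains its maximum over the admissible portfolios that start from $m$ and satisfy the constraints.*

*Proof* Let $u$ be the supremum. We may assume $u>-\infty$.

In case (a), add a constraint with test date $0$, maturity $n$ and loss $\sup U-U(x_n)$. Assumption 2.2 still holds. Take a maximizing sequence whose date-$0$ parameters converge. Proposition 3.2(b), with budgets tending to $\sup U-u$, gives a maximizer.

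In case (b), add instead the signed loss $-U(x_n)$, with a real-valued budget. Consider only states in which the floor has budget zero, a property that steps preserve. A portfolio financing such a state on $A$ satisfies $0\le\mathbb E_t[Z_nM_n]\le Z_tM_t$ on $A$. Hence $U(M_n)^+$ is conditionally integrable there, Lemma 3.1 is unchanged, and $u\le m+\mathbb E[K_1]<\infty$.

In the proof of Proposition 3.2(b), let $W^i$ now denote the new budget at date $k+1$. It satisfies

$$W^i\ge-\varepsilon Z_{k+1}M^i-\mathbb E_{k+1}[K_\varepsilon]\quad\text{on }A.$$

Under (NC), the boundedness of $(\xi^i)$ follows from the original constraints, as before. In both markets, apply Lemma A.3 to the nonnegative vector $1_A(Y^i,Z_{k+1}M^i)$ and the signed coordinate $1_AW^i$, using $\mathbb E_k[Z_{k+1}M^i]\le Z_km^i$. Step 3 is unchanged. Thus Proposition 3.2(b) holds for the enlarged problem, and we conclude as in case (a). $\square$

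## 4 Examples and the role of the assumptions

### 4.1 The growth condition

For European-style constraints under (NC), Assumption 2.2 is exactly the condition needed.

**Proposition 4.1** *Let $\ell:\mathbb R\to[0,\infty]$ be nonincreasing, lower semicontinuous and nonconstant. The following are equivalent.*

1. *In every market (NC), for every benchmark and all bounds, the European-style price with loss $\ell$ is attained whenever it is finite.*
2. *$\ell(z)\to\infty$ as $z\to-\infty$.*

*Proof* The second statement implies the first by Theorem 3.3. If the second fails, normalize $\ell$ so that $\inf\ell=0$ and $\sup\ell=1$. Take $n=1$ and a standard normal benchmark $S$. The function $h(z)=\mathbb E[\ell(z-S)]$ is continuous and decreases strictly from $1$ to $0$.

Choose a random variable $T\ge1$ with $\mathbb P(T\ge u)=1-h(-u)$ for $u>1$. Let $\Delta X$ be independent of $S$, with law the mixture of the laws of $1/T$, $-1$ and $0$. The weights $p_+,p_-,p_0$ are positive and satisfy $p_+h(1)>p_-$. This market has no arbitrage. Set $\alpha=p_-+p_0h(0)$.

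The expected loss with capital $m$ and position $\xi$ is

$$f(m,\xi)=p_+\mathbb E[h(m+\xi/T)]+p_-h(m-\xi)+p_0h(m).$$

As $\xi\to\infty$, it tends to $p_-+p_0h(m)$. So every $m>0$ suffices. On the other hand,

$$f(0,\xi)-\alpha=p_+\mathbb E[h(\xi/T)]-p_-(1-h(-\xi)).$$

For $\xi\le1$ this is at least $p_+h(1)-p_->0$. For $\xi>1$ it is at least $(p_+h(1)-p_-)\,\mathbb P(T\ge\xi)>0$. The price is therefore $0$, and it is not attained. $\square$

**Example 4.2** Under (C), "every $\varepsilon$" in Assumption 2.2 cannot be replaced by "some $\varepsilon$". Take $n=1$, $Z_1$ uniform on $(0,2)$, and the constraint $\mathbb E[M_1^-]\le1$. Every feasible claim costs more than $-2$. The claims $-(2/\delta)1_{\{Z_1>2-\delta\}}$ are feasible, and their cost tends to $-2$ as $\delta\downarrow0$.

### 4.2 More constraints or more trading dates

**Example 4.3** Existence can fail with countably many constraints. Let $\mathcal F_1$ be generated by a uniform variable $G$ on $(0,1)$, and let $\mathcal F_2$ be generated by $G$ and an independent fair sign $\Delta X_2$. Put $\Delta X_1=0$. The argument applies under (NC), and under (C) with $\mathbb Q=\mathbb P$. Impose $M_2\ge0$ and, for each sign $e$ and each interval $I\subset(0,1)$ with rational endpoints,

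$$\mathbb P(G\in I,\ \Delta X_2=e,\ M_2<1)+\mathbb E[(1-M_1)^+]\le\tfrac14|I|+\tfrac12 .$$

The capital $\frac12+\delta$ suffices for $0<\delta\le\frac12$. Indeed, take a position alternating between $\pm\frac12$ as $G$ runs through a regular grid of mesh at most $\delta$.

With capital $\frac12$, the second term is at least $\frac12$. The set of values of $G$ for which $M_2<1$ when $\Delta X_2=e$ then fills at most half of every interval. It is null by Lebesgue's density theorem. So $M_2\ge1$ a.s., which requires capital $1$. The price $\frac12$ is not attained.

**Example 4.4** Existence can fail with continuous trading in an incomplete market. Let $W$ and $B$ be independent Brownian motions on $[0,1]$. Only $W$ is traded, and wealth must remain nonnegative. With $\Phi$ the standard normal distribution function, put $S=2+\Phi(B_1)$ and $p=\mathbb E[1/S]$. Impose $\mathbb P(M_1\ge S)\ge p$.

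Wealth remains a supermartingale when the filtration is enlarged by the whole path of $B$. Starting from $m$, we therefore have

$$\mathbb P(M_1\ge S)\le\mathbb E[M_1/S]\le mp .$$

So $m\ge1$ is necessary. If $m=1$ sufficed, then $M_1\in\{0,S\}$, and $M$ would be a martingale in the enlarged filtration. This gives $M_t\le S$ for all $t$. For $t<1$, the conditional law of $S$ given the original information at time $t$ has support $[2,3]$, so $M_t\le2$. By continuity $M_1\le2<S$, hence $M_1=0$, a contradiction.

Now let $1<m\le2$. Wait until time $t$ and put $K=2+\Phi(B_t)+\delta$. Replicate a digital claim on $W_1-W_t$ that pays $K$ with conditional probability $m/K$. The success probability is $\mathbb E[(m/K)1_{\{S\le K\}}]$. As $t\uparrow1$ it tends to $m\,\mathbb E[1/(S+\delta)]$, which exceeds $p$ for small $\delta$. The price $1$ is not attained.

### 4.3 The class of portfolios

**Example 4.5** Under (NC), suppose that portfolios must be integrable supermartingales under every equivalent martingale measure. Then the recursion can fail, even under the assumptions of [14, Theorem 3.4].

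Let $\Omega=\{1,2,\dots\}\times\{a,b,c\}$. The first coordinate $i$ generates $\mathcal F_1$, and each of its values has positive probability. Put $\varepsilon_i=1/(i+1)$. Given $i$, the outcomes $a$ and $b$ each have probability $\varepsilon_i/4$. Let $\Delta X_1=0$, and let $\Delta X_2$ equal $1$, $-1$ and $\varepsilon_i$ on $a$, $b$ and $c$. Take $S=0$ and next-period constraints with $\ell(z)=z^-$, $\alpha_1=2$ and $\alpha_2=1$.

On the atom $i$, wealth $-2$ and position $2/\varepsilon_i$ give a conditional expected loss of $(1+\varepsilon_i)/2\le1$. Used on that atom alone, this portfolio is bounded. So the value function at date $1$ is at most $-2$ in the restricted class. The recursion, with $M_1=-2$, then gives at most $-2$ at date $0$.

However, the price in the restricted class is at least $-1$. The conditional law $(\frac{1-\varepsilon_i}4,\frac{1+\varepsilon_i}4,\frac12)$, combined with any positive law of $i$, defines a martingale measure. Integrability under all these measures forces $|M_2|\le K$ for some constant $K$.

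Now use martingale measures whose law of $i$ concentrates on one atom and whose conditional law there tends to $(0,\varepsilon_i,1)/(1+\varepsilon_i)$. The supermartingale property and the constraint at date $2$ give

$$-\frac1{1-\varepsilon_i/2}\le M_2(i,c)\le(1+\varepsilon_i)M_0+\varepsilon_iK .$$

Letting $i\to\infty$ yields $M_0\ge-1$.

Thus [14, Theorem 3.4] under (NC) should be read with all self-financing portfolios with consumption, as in the wording of (NC) there. With that reading it follows from Theorem 3.3(i).

## Appendix A: Technical lemmas

Let $\mathcal G\subset\mathcal H$ be sub-$\sigma$-fields of $\mathcal F$. The first lemma is the device of [15].

**Lemma A.1** *A sequence of $\mathcal G$-measurable random elements of a compact metric space has a convergent $\mathcal G$-subsequence.*

*Proof* For each $r$, fix a finite cover by balls of radius $1/r$. Recursively, let $O_r(\omega)$ be the first ball of the $r$th cover such that $O_1\cap\dots\cap O_r$ contains infinitely many terms. Let $\tau_r$ be the first index after $\tau_{r-1}$ whose term lies in this intersection. These choices are measurable, and the resulting subsequence is Cauchy. $\square$

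Call $B\in\mathcal H$ a *$\mathcal G$-atom* if each $\mathcal H$-measurable subset of $B$ is a.s. of the form $B\cap A$ with $A\in\mathcal G$. On a $\mathcal G$-atom, every $\mathcal H$-measurable variable agrees a.s. with a $\mathcal G$-measurable one. The next lemma is a conditional Lyapunov theorem, in the line of Dynkin and Evstigneev [8]. We use the extreme point method of Lindenstrauss [16].

**Lemma A.2** *Let $B\in\mathcal H$ contain no nonnull $\mathcal G$-atom. Let $(p_q)$ be finitely many nonnegative $\mathcal H$-measurable weights with sum one, and let $(f_q)$ be $\mathcal H$-measurable with values in $\mathbb R_+^\rho$. Then $B$ has an $\mathcal H$-measurable partition $(D_q)$ such that*

$$\mathbb E\Big[\sum_q1_{D_q}f_q\,\Big|\,\mathcal G\Big]=\mathbb E\Big[1_B\sum_qp_qf_q\,\Big|\,\mathcal G\Big].$$

*Proof* By splitting $B$ into countably many pieces and using monotone convergence, we may assume that the $f_q$ are bounded. The weight vectors on $B$ that give the same conditional expectation as $p$ form a nonempty, convex, weak\*-compact set. Let $\bar p$ be an extreme point. It suffices to show that $\bar p$ takes only the values $0$ and $1$.

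Otherwise there are $q\ne q'$, $\delta>0$ and a nonnull $B'\subset B$ on which $\bar p_q,\bar p_{q'}\ge\delta$. Since $B'$ is not a $\mathcal G$-atom, it has a subset $D$ with

$$0<\mathbb P(D|\mathcal G)<\mathbb P(B'|\mathcal G)$$

on a nonnull set $A_1\in\mathcal G$. (If not, every $D\subset B'$ would a.s. equal $B'\cap\{\mathbb P(D|\mathcal G)>0\}$.) Repeat the splitting with $D\cap A_1$ in place of $B'$. After $\rho$ splittings, we have disjoint sets $B_0,\dots,B_\rho\subset B'$ whose conditional probabilities are all positive on a nonnull set $A\in\mathcal G$.

The $\rho+1$ vectors $\mathbb E[1_{B_l}(f_q-f_{q'})|\mathcal G]$ of $\mathbb R^\rho$ are linearly dependent. Choose $\mathcal G$-measurable coefficients $c$ of such a dependence, with $|c|=1$, and put $h=1_A\sum_lc_l1_{B_l}$. Then $h$ is not a.s. zero, $|h|\le1$, and $\mathbb E[h(f_q-f_{q'})|\mathcal G]=0$. Adding $\pm\delta h$ to $\bar p_q$ and subtracting it from $\bar p_{q'}$ contradicts extremality. $\square$

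The last lemma is a variant of the conditional Fatou lemma of [1], with one signed coordinate.

**Lemma A.3** *Let $U^i=(Y^i,W^i)$ be $\mathcal H$-measurable, with values in $\mathbb R_+^r\times\mathbb R$ and conditionally integrable given $\mathcal G$. Suppose that $\mathbb E[U^i|\mathcal G]\le u^i$, where the $\mathcal G$-measurable vectors $u^i$ converge a.s. to a finite limit $u$. Suppose also that for each $\varepsilon>0$ there is an $\mathcal H$-measurable, conditionally integrable $C_\varepsilon\ge0$ with*

$$W^i\ge-\varepsilon|Y^i|-C_\varepsilon\quad\text{for all }i.$$

*Then some $\mathcal H$-subsequence of $(U^i)$ converges a.s. to a conditionally integrable $U$ with $\mathbb E[U|\mathcal G]\le u$.*

*Proof* Put $T(y,w)=(y,\,w+|y|+C_1)$. On $\mathbb R_+^r\times\mathbb R$ this map is affine and increasing, and $T(U^i)\ge0$.

*Step 1: The atoms.* Take a maximal disjoint family of nonnull $\mathcal G$-atoms. It is countable, and the complement $B$ of its union contains no nonnull $\mathcal G$-atom. On each atom, $U^i$ agrees with a $\mathcal G$-measurable vector. Apply Lemma A.1 in a countable product of copies of $[-\infty,\infty]$. After passing to a $\mathcal G$-subsequence, which preserves the hypotheses, $U^i$ converges a.s. in $[-\infty,\infty]^{r+1}$ outside $B$.

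*Step 2: Convex combinations.* By [7, Lemma A1.1], a sequence of nonnegative random variables has forward convex combinations converging a.s. in $[0,\infty]$. Applying this to each coordinate in turn, we find $\bar U^i\in\operatorname{conv}(U^i,U^{i+1},\dots)$ such that $T(\bar U^i)$ converges a.s. By the conditional Fatou lemma, the limit is conditionally integrable. Hence $\bar U^i$ converges to a finite, conditionally integrable $\bar U=(\bar Y,\bar W)$.

Write $u=(u_Y,u_W)$. Fatou's lemma, applied to $\bar Y^i$ and to $\bar W^i+\varepsilon|\bar Y^i|+C_\varepsilon\ge0$, gives

$$\mathbb E[\bar Y|\mathcal G]\le u_Y,\qquad\mathbb E[\bar W|\mathcal G]\le u_W+\varepsilon|u_Y|.$$

Letting $\varepsilon\downarrow0$, we obtain $\mathbb E[\bar U|\mathcal G]\le u$. Outside $B$, Step 1 shows that $U^i$ itself converges to $\bar U$.

*Step 3: Cluster points.* Fix $\omega$ outside a null set. By Carathéodory's theorem, $\bar U^i=\sum_{q=0}^{r+1}p^i_qa^i_q$, where each $a^i_q$ is a term of the original sequence with index at least $i$. The vectors $p_q^iT(a_q^i)$ are nonnegative and have bounded sum. Along a subsequence, therefore, $p^i_q\to p_q$ and $p_q^ia_q^i\to z_q$ for every $q$.

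If $p_q>0$, then $z_q/p_q$ is a cluster point of $(U^i(\omega))$. If $p_q=0$, then $z_q=(y,w)$ satisfies $y\ge0$ and $w\ge-\varepsilon|y|$ for all rational $\varepsilon>0$, so $z_q\ge0$. Thus $\bar U(\omega)$ dominates a convex combination of $r+2$ cluster points, not necessarily distinct.

The set of triples $(\omega,(p_q),(a_q))$ with this property is jointly measurable. By the von Neumann–Aumann selection theorem, there are $\mathcal H$-measurable weights $p_q$ and cluster points $a_q$ with $\sum_qp_qa_q\le\bar U$ a.s.

*Step 4: Removing the weights.* Apply Lemma A.2 on $B$ with $f_q=T(a_q)\ge0$. Define $U=a_q$ on $D_q$ and $U=\bar U$ outside $B$. Then

$$\mathbb E[1_BT(U)|\mathcal G]=\mathbb E\Big[1_BT\Big(\sum_qp_qa_q\Big)\Big|\mathcal G\Big]\le\mathbb E[1_BT(\bar U)|\mathcal G]<\infty .$$

So $U$ is conditionally integrable. Inverting the affine map $T$ in the equality gives

$$\mathbb E[1_BU|\mathcal G]=\mathbb E\Big[1_B\sum_qp_qa_q\Big|\mathcal G\Big]\le\mathbb E[1_B\bar U|\mathcal G].$$

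Hence $\mathbb E[U|\mathcal G]\le u$. Finally, $U$ is a.s. a cluster point of $(U^i)$. Let $\tau_i$ be the first index after $\tau_{i-1}$ with $|U^{\tau_i}-U|\le1/i$. This is the required $\mathcal H$-subsequence. $\square$
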